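# Inertial Alternating Bregman Splitting without the Kurdyka-Łojasiewicz Property, with Application to Image Colorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan, Pierre and Nikolova proved that their inertial alternating Bregman forward-backward scheme converges when the objective has the Kurdyka-Łojasiewicz (KŁ) property, the coupling term has a Lipschitz partial gradient, and the kernels have Lipschitz gradients. We show that none of these conditions is needed where the objective is convex in one block and concave plus polyhedral in the other. Such nonconvex problems include candidate selection with arbitrary continuous convex costs, and the entropy kernel is allowed up to the boundary of the simplex. The objective converges at the rate $o(1/k)$, and the iterates converge linearly if the first block is strongly convex. For a scalar second block, polyhedrality is also necessary. For image colorization, we obtain linear convergence from every starting point with positive votes.

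## 1 Introduction

### 1.1 Image Colorization

In the colorization method of [16], several color candidates are extracted for each pixel. A color image and a vector of votes for the candidates are then estimated together. The functional is convex in the image and affine in the votes, which lie in a product of simplices, but it is not jointly convex. The same structure appears in clustering, trimmed estimation and bilinear programming.

Tan, Pierre and Nikolova [20] minimize this functional by alternating an inertial forward-backward step on the image with an entropic step on the votes. The entropy replaces the projection onto the simplex by an explicit formula. However, its gradient blows up at the binary votes that one hopes to reach.

### 1.2 Biconvex Optimization

Bounded descent sequences need not converge, even for smooth objectives [1]. The usual remedy is the KŁ inequality [3], on which the analyses of PALM [5], iPALM [17] and ASAP [14] rest. The main result of [20], Proposition 7, is of this kind. It also requires a Lipschitz partial gradient of the coupling term. Its proof uses Lipschitz constants for the gradients of both kernels [20, Corollary 2], so it does not cover entropic votes that approach the boundary.

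Guo and Zhao [11] later studied two-step inertia, and Gao, Cui, Zhang and Han [10] replaced the smoothness of the coupling by an Aubin property. Chen and So [8] and Chen, Fan and So [7] obtained convergence of the iterates of Bregman methods with entropy-type kernels. All these results rely on an inequality of KŁ type.

We prove that the KŁ inequality can be waived at what we call *selection points*. The resulting Theorem 1 contains the theorem proved in [20]. For the problems of Section 1.1, every point is a selection point, so neither tameness nor differentiability of the coupling is required. Theorem 2 gives a linear rate when one block is strongly convex, without any hypothesis of strict complementarity or on a KŁ exponent. Theorem 3 shows that polyhedrality cannot be weakened when the second block is scalar. To our knowledge, these results are new.

The proof uses two opposite monotonicity properties. Up to summable errors, the first block moves *toward* a given limit point, while the second moves *away* from it. Since the second block also returns arbitrarily close to that point, it must converge to it.

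The first half of this argument is a Fejér argument, with inertia treated as in [2]. Related arguments give local convergence for minima of convex functions [9]. Our Lemma 4 is a Bregman counterpart of finite termination for polyhedral problems [18, 15]. The use of the relative entropy to a limit point comes from the study of selection dynamics [13].

Section 2 describes the model and Section 3 collects preliminaries. Section 4 contains the algorithm, the convergence theorems and the counterexample. Parameters are discussed in Section 5, and Section 6 returns to colorization.

## 2 Variational Model for Candidate Selection

### 2.1 The Model

Let $c_{p,i}\in\mathbb R^2$ be the finitely many candidates at pixel $p$. The discrete model of [16, 20] is
$$J(u,w)=F(u)+\sum_{p,i}w_{p,i}\,\ell_{p,i}(u)+\chi_{\mathcal R}(u)+\chi_\Sigma(w),\qquad \ell_{p,i}(u)=\frac\lambda2\|u_p-c_{p,i}\|^2. \tag{1}$$
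Here $\lambda>0$, $\mathcal R$ is a nonempty closed convex set, $\Sigma$ is a product of simplices, and $\chi$ denotes an indicator function. The regularizer $F(u)=\sum_p(\gamma_p+\|(\nabla u)_p\|^2)^{1/2}$, with $\gamma_p>0$, is a smoothed total variation.

### 2.2 Structure of the Problem

The function $F$ is convex and $C^\infty$, with a Lipschitz gradient. Since the votes sum to one at each pixel, $J(\cdot,w)$ is $\lambda$-strongly convex.

Theorem 1 also allows the $\ell_{p,i}$ to be arbitrary continuous convex functions on $\mathcal R$. The coupling may then be nondifferentiable. The KŁ property may fail as well, since it fails for some $C^2$ convex functions in the plane [4].

## 3 Mathematical Preliminaries

### 3.1 Notations

The spaces $\mathcal X,\mathcal Y$ are Euclidean, $z=(x,y)$, and $t_+=\max\{t,0\}$. We write $\partial$ for the limiting subdifferential, and call $z$ *critical* if $0\in\partial J(z)$. As in [20], $J$ has the *KŁ property* at $z^\circ$ if there are $\kappa,\eta>0$ and $\theta\in[0,1)$ such that
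$$\kappa\operatorname{dist}(0,\partial J(z))\ge (J(z)-J(z^\circ))^\theta$$
for all $z$ near $z^\circ$ with $0<J(z)-J(z^\circ)<\eta$.

**Lemma 1** *Let $a\in[0,1)$, and let $\delta_k,r_k\ge0$ satisfy $\delta_{k+1}\le a\delta_k+r_k$ for $n\le k<N$. Then*
$$\sum_{k=n+1}^N\delta_k\le\frac{1}{1-a}\Big(a\delta_n+\sum_{k=n}^{N-1}r_k\Big).$$

Proof. Sum the inequalities and rearrange. ■

### 3.2 Polyhedral Functions

A convex function is *polyhedral* if its epigraph is a polyhedron.

**Lemma 2** *Let $g$ be polyhedral and $y^\circ\in\operatorname{dom}g$. In a ball around $y^\circ$, the set $\operatorname{dom}g$ is a finite union of sets $y^\circ+K$ on which $g$ is affine, each cone $K$ being generated by linearly independent unit vectors. In particular, if $y\in\operatorname{dom}g$ is close to $y^\circ$, then $2y-y^\circ\in\operatorname{dom}g$ and*
$$\langle\xi,y^\circ-y\rangle=g(y^\circ)-g(y)\qquad\text{for all }\xi\in\partial g(y). \tag{2}$$

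Proof. Near $y^\circ$, only the constraints and affine pieces active at $y^\circ$ matter. The region where one such piece equals $g$ is therefore locally a polyhedral cone with apex $y^\circ$. By the Minkowski-Weyl and Carathéodory theorems, it is a finite union of cones of the stated form. Hence $g$ is affine on $[y^\circ,2y-y^\circ]$. Since $y$ is the midpoint of this segment, (2) follows. ■

### 3.3 Bregman Distances

Let $b$ be convex, and $C^1$ on the interior of its domain. With the convention of [20], set $D_b(x,x')=b(x')-b(x)-\langle\nabla b(x),x'-x\rangle$. The three-point identity [6] reads
$$D_b(x',x^*)-D_b(x,x^*)=\langle\nabla b(x')-\nabla b(x),x'-x^*\rangle-D_b(x,x'). \tag{3}$$

**Definition 1** The kernel $b$ is *admissible* if it is continuous on its domain and if, for every bounded set $B\subset\operatorname{dom}b$ and every $\epsilon>0$, there is $t\in(0,1]$ such that
$$D_b(y,y-th)\le\epsilon t\|h\|\qquad\text{whenever } y\in\operatorname{int}\operatorname{dom}b\text{ and } y\pm h\in B.$$

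**Example 1** A convex $C^1$ kernel on the whole space is admissible, because its gradient is uniformly continuous on bounded sets. So is the entropy $b(y)=\sum_i y_i\log y_i$ on the nonnegative orthant. Indeed, $y\pm h\ge0$ means $|h_i|\le y_i$, and $\log r\le r-1$ gives
$$D_b(y,y-th)\le\sum_i t^2h_i^2/y_i\le t^2\|h\|_1.$$

## 4 The Algorithm and Its Convergence

### 4.1 Optimization Problem

We minimize $J(x,y)=F(x)+G(y)+H(x,y)$ over $\mathcal X\times\mathcal Y$.

**Assumption (P)** $J$ is bounded below. The functions $F$ and $G$ have Lipschitz gradients, with constants $L_F$ and $L_G$. The function $H$ is proper, biconvex, and continuous on its closed domain.

**Definition 2** A point $z^\circ\in\operatorname{dom}J$ is a *selection point* if there are open balls $U$ and $V$, centered at $x^\circ$ and $y^\circ$, such that $F$ is convex on $U$, $G$ is concave on $V$, and
$$H(x,y)=f(x)+\langle\ell(x),y\rangle+g(y)\qquad\text{on }U\times V.$$
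Here $f$ may take the value $+\infty$, $\ell$ is continuous on $U\cap\operatorname{dom}f$, and $g$ is polyhedral.

**Example 2** Every feasible point of (1) is a selection point, also with general continuous convex costs. This remains true if one adds an anisotropic total variation of the votes, further linear constraints on them, or the concave penalty $\sum w_{p,i}(1-w_{p,i})$.

### 4.2 The Inertial Bregman Alternating Scheme

**Algorithm 1** ([20]) Given $z^0\in\operatorname{dom}J$ and $z^{-1}$ (equal to $z^0$ in [20]), compute for $k\ge0$
$$\begin{aligned}
\bar x^k&=x^k+\alpha_1^k(x^k-x^{k-1}),\qquad \hat x^k=x^k+\alpha_2^k(x^k-x^{k-1}),\\
x^{k+1}&=\arg\min_x\ H(x,y^k)+\langle\nabla F(\bar x^k),x\rangle+\tau_k^{-1}D_{b_{\mathcal X}}(\hat x^k,x),\\
\bar y^k&=y^k+\beta_1^k(y^k-y^{k-1}),\qquad \hat y^k=y^k+\beta_2^k(y^k-y^{k-1}),\\
y^{k+1}&=\arg\min_y\ H(x^{k+1},y)+\langle\nabla G(\bar y^k),y\rangle+\sigma_k^{-1}D_{b_{\mathcal Y}}(\hat y^k,y).
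\end{aligned}$$

**Assumption (B1)** Each kernel is $C^1$ on the interior of its domain and strongly convex on bounded convex subsets of its domain. The points $x^k,\hat x^k,y^k,\hat y^k$ are well defined and lie in these interiors. The stepsizes lie in a compact subset of $(0,\infty)$. The inertial parameters are nonnegative and bounded.

**Assumption (B2)** There are $B_{\mathcal X},B_{\mathcal Y}\ge0$ and $\rho>0$ such that, for all $k$,
$$J(x^{k+1},y^k)+(B_{\mathcal X}+\rho)\|x^{k+1}-x^k\|^2\le J(z^k)+B_{\mathcal X}\|x^k-x^{k-1}\|^2, \tag{4}$$
$$J(z^{k+1})+(B_{\mathcal Y}+\rho)\|y^{k+1}-y^k\|^2\le J(x^{k+1},y^k)+B_{\mathcal Y}\|y^k-y^{k-1}\|^2. \tag{5}$$

These are the descent inequalities (17)–(18) of [20] under its parameter conditions (A1)–(A4). Section 5 gives other sufficient conditions. The next two assumptions are used only at selection points.

**Assumption (B3)** One has $\operatorname{dom}b_{\mathcal X}=\mathcal X$ and $\operatorname{dom}H\subset\mathcal X\times\operatorname{dom}b_{\mathcal Y}$, and $b_{\mathcal Y}$ is admissible. Unless $\alpha_2^k\equiv0$ (resp. $\beta_2^k\equiv0$), the kernel $b_{\mathcal X}$ (resp. $b_{\mathcal Y}$) is $C^2$ on the whole space with a locally Lipschitz Hessian.

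**Assumption (B4)** $\bar\alpha:=\sup_k\alpha_2^k<1$ and $\bar\beta:=\sup_k\beta_2^k<1$.

### 4.3 Convergence Analysis

Throughout this subsection, (P), (B1) and (B2) hold and $(z^k)$ is bounded. Its set of limit points is denoted by $\mathcal L$. Constants $C$ do not depend on $k$ and may change from line to line. Set
$$d_k=\|z^k-z^{k-1}\|,\qquad E_k=J(z^k)+B_{\mathcal X}\|x^k-x^{k-1}\|^2+B_{\mathcal Y}\|y^k-y^{k-1}\|^2,$$
and $\varepsilon_k=E_{k-1}-E_{k+1}$.

**Proposition 1 (Objective convergence)** *The sequence $E_k$ decreases to a limit $J^*$, and $J=J^*$ on $\mathcal L$. One has $\sum\varepsilon_k<\infty$ and $d_k^2+d_{k+1}^2\le\varepsilon_k/\rho$. With $e_k=E_k-J^*\ge0$,*
$$J(x^{k+1},y^k)=J^*+e_{k+1}+O(\varepsilon_k),\qquad J(z^{k+1})=J^*+e_{k+1}+O(\varepsilon_k). \tag{6}$$

Proof. Adding (4) and (5) gives $E_{k+1}+\rho d_{k+1}^2\le E_k$, and $E_k\ge\inf J$. The same inequalities place
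$$J(x^{k+1},y^k)+B_{\mathcal X}\|x^{k+1}-x^k\|^2+B_{\mathcal Y}\|y^k-y^{k-1}\|^2$$
between $E_{k+1}$ and $E_k$. The claims follow, using the continuity of $J$ on its closed domain. ■

In Lemmas 3–6 we also assume (B3). Define
$$p_k=\frac{\nabla b_{\mathcal X}(\hat x^k)-\nabla b_{\mathcal X}(x^{k+1})}{\tau_k},\qquad q_k=\frac{\nabla b_{\mathcal Y}(\hat y^k)-\nabla b_{\mathcal Y}(y^{k+1})}{\sigma_k}.$$
The optimality conditions of the two steps are
$$p_k-\nabla F(\bar x^k)\in\partial_xH(x^{k+1},y^k),\qquad q_k-\nabla G(\bar y^k)\in\partial_yH(z^{k+1}). \tag{7}$$
Moreover, $y^{k+1}$ minimizes $\Phi_k+\sigma_k^{-1}D_{b_{\mathcal Y}}(y^k,\cdot)$, where
$$\Phi_k(y)=H(x^{k+1},y)+\langle v_k,y\rangle,\qquad v_k=\nabla G(\bar y^k)-\frac{\nabla b_{\mathcal Y}(\hat y^k)-\nabla b_{\mathcal Y}(y^k)}{\sigma_k}.$$
By (B3), $v_k=\nabla G(y^k)+O(d_k)$.

**Lemma 3** *One has $\sigma_k^{-1}D_{b_{\mathcal Y}}(y^k,y^{k+1})\le\Phi_k(y^k)-\Phi_k(y^{k+1})\le C\varepsilon_k$.*

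Proof. The first inequality compares the minimizer $y^{k+1}$ with $y^k$. Since $\nabla G$ is Lipschitz, the middle term equals $J(x^{k+1},y^k)-J(z^{k+1})+O(d_k^2+d_{k+1}^2)$. Now use (6). ■

At a selection point $z^\circ$, we write
$$c^\circ=\ell(x^\circ)+\nabla G(y^\circ),\qquad \Lambda(y)=\langle c^\circ,y-y^\circ\rangle+g(y)-g(y^\circ).$$
If $x^{k+1}\in U$, then on $V$
$$\Phi_k(y)=\Lambda(y)+\langle\ell(x^{k+1})+v_k-c^\circ,y\rangle+\text{constant}. \tag{8}$$

The next estimate takes the place of the KŁ inequality. It does not presuppose that $z^\circ$ is critical.

**Lemma 4** *Let $z^\circ\in\mathcal L$ be a selection point. There is a neighborhood $W$ of $z^\circ$ such that, for all large $k$ with $z^k\in W$,*
$$J(x^\circ,y^k)\le J^*+C\varepsilon_k.$$

Proof. By concavity of $G$, one has $J(x^\circ,y^k)-J^*\le\Lambda(y^k)$. We may therefore assume $\Lambda(y^k)>0$.

By Lemma 2, write $y^k-y^\circ=\sum_i\lambda_in_i$, where the $n_i$ are the unit generators of one of the cones and $0\le\lambda_i\le C\|y^k-y^\circ\|$. Then $\Lambda(y^k)=\sum_i\lambda_is_i$, where $s_i$ is the slope of $\Lambda$ at $y^\circ$ along $n_i$. These slopes belong to a finite set independent of $k$. Let $\delta$ be its least positive element. Some index $i$ satisfies $s_i\ge\delta$ and $\Lambda(y^k)\le C\lambda_i$. Put $h=\lambda_in_i$.

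For $W$ small, both points $y^k\pm h$ lie in $V$ and in the same affine piece of $g$ as $y^k$. In particular they lie in $\operatorname{dom}b_{\mathcal Y}$. For $W$ small and $k$ large, we also have $\|\ell(x^{k+1})+v_k-c^\circ\|\le\delta/2$. Thus (8) gives
$$\Phi_k(y^k-th)\le\Phi_k(y^k)-t\delta\|h\|/2\qquad(0\le t\le1).$$
Admissibility provides $t\in(0,1]$, independent of $k$, such that $\sigma_k^{-1}D_{b_{\mathcal Y}}(y^k,y^k-th)\le t\delta\|h\|/4$. Comparing the minimizer $y^{k+1}$ with $y^k-th$ yields
$$\Phi_k(y^{k+1})\le\Phi_k(y^k)-t\delta\|h\|/4.$$
By Lemma 3, $\lambda_i=\|h\|\le C\varepsilon_k$. ■

**Lemma 5** *Let $z^\circ\in\mathcal L$ be a selection point. For all large $k$ with $z^k$ near $z^\circ$, and all $x\in U$,*
$$J(x,y^k)\ge J(x^{k+1},y^k)+\langle p_k,x-x^{k+1}\rangle-C\varepsilon_k. \tag{9}$$
*The point $x^\circ$ minimizes $J(\cdot,y^\circ)$ on $U$. If $z^k\to z^\circ$, then $z^\circ$ is critical.*

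Proof. Convexity on $U$ and the descent lemma give
$$F(x)\ge F(x^{k+1})+\langle\nabla F(\bar x^k),x-x^{k+1}\rangle-\tfrac{L_F}2\|x^{k+1}-\bar x^k\|^2. \tag{10}$$
Adding the subgradient inequality from (7) proves (9). Since $\nabla b_{\mathcal X}$ is uniformly continuous on bounded sets, $p_k\to0$. For $x\in U\cap\operatorname{dom}f$, passing to the limit in (9) along a subsequence gives $J(x,y^\circ)\ge J^*$.

Now let $z^k\to z^\circ$ and $y\in V\cap\operatorname{dom}g$. The optimality of $y^{k+1}$ and (3) give
$$\sigma_k\big(\Phi_k(y^{k+1})-\Phi_k(y)\big)\le D_{b_{\mathcal Y}}(y^k,y)-D_{b_{\mathcal Y}}(y^{k+1},y).$$
The partial sums of the right side are bounded above. By (8), the bracket on the left tends to $-\Lambda(y)$. Hence $\Lambda(y)\ge0$. For $(x,y)\in\operatorname{dom}J$ near $z^\circ$, we obtain
$$J(x,y)-J^*=\big[J(x,y^\circ)-J^*\big]+\Lambda(y)+\langle\ell(x)-\ell(x^\circ),y-y^\circ\rangle+O(\|y-y^\circ\|^2).$$
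The first two terms are nonnegative and the others are $o(\|z-z^\circ\|)$. Thus $0$ is a Fréchet subgradient of $J$ at $z^\circ$. ■

**Lemma 6** *Let $z^*\in\mathcal L$, $\varphi_k=D_{b_{\mathcal X}}(x^k,x^*)$ and $\omega_k=D_{b_{\mathcal Y}}(y^k,y^*)$. Then*
$$\varphi_{k+1}-\varphi_k\le\alpha_2^k(\varphi_k-\varphi_{k-1})+\tau_k\langle p_k,x^*-x^{k+1}\rangle+C\varepsilon_k, \tag{11}$$
$$\omega_{k+1}-\omega_k\ge\beta_2^k(\omega_k-\omega_{k-1})+\sigma_k\langle q_k,y^*-y^{k+1}\rangle-C\varepsilon_k. \tag{12}$$

Proof. With $b=b_{\mathcal X}$, identity (3) gives
$$\varphi_{k+1}-\varphi_k=\langle\nabla b(\hat x^k)-\nabla b(x^k),x^{k+1}-x^*\rangle+\tau_k\langle p_k,x^*-x^{k+1}\rangle-D_b(x^k,x^{k+1}).$$
The first term vanishes if $\alpha_2^k\equiv0$. Otherwise, Taylor's formula gives
$$\nabla b(\hat x^k)-\nabla b(x^k)=\alpha_2^k\big(\nabla b(x^k)-\nabla b(x^{k-1})\big)+O(d_k^2).$$
By (3) again, the first term then equals $\alpha_2^k(\varphi_k-\varphi_{k-1})+O(\varepsilon_k)$. This proves (11). The same computation gives (12), since $D_{b_{\mathcal Y}}(y^k,y^{k+1})\le C\varepsilon_k$ by Lemma 3. ■

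**Theorem 1 (Strong convergence)** *Let (P), (B1) and (B2) hold, and let $(z^k)$ be a bounded sequence generated by Algorithm 1. Assume that each limit point $z^\circ$ satisfies at least one of the following conditions.*

- **(K)** *$J$ has the KŁ property at $z^\circ$, and $\operatorname{dist}(0,\partial J(z^k))\le C(d_k+d_{k-1})$ for all large $k$.*
- **(S)** *$z^\circ$ is a selection point, and (B3)–(B4) hold.*

*Then $(z^k)$ converges to a critical point $z^*$ of $J$. If $z^*$ satisfies (S), then*
$$\sum_k|J(z^k)-J(z^*)|<\infty,\qquad J(z^k)-J(z^*)=o(1/k),\qquad \min_{1\le j\le k}d_j=o(1/k).$$

**Remark 1** The proof of [20, Proposition 7] treats the case where (K) holds at every point, the subgradient bound being [20, Corollary 2]. For the problems of Example 2, condition (S) holds at every point as soon as (B3)–(B4) do.

Proof. *Step 1: some limit point $z^\circ$ satisfies (K).* This is the classical argument of [3]. We may take $\theta\ge1/2$. For large $k$ with $z^k$ in a fixed ball around $z^\circ$, condition (K) gives $e_k^\theta\le C(d_k+d_{k-1})$. By concavity of $t^{1-\theta}$,
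$$\rho d_{k+1}^2\le e_k-e_{k+1}\le C(d_k+d_{k-1})(e_k^{1-\theta}-e_{k+1}^{1-\theta}),$$
so that
$$d_{k+1}\le\tfrac14(d_k+d_{k-1})+C(e_k^{1-\theta}-e_{k+1}^{1-\theta}).$$
The length travelled from a large index $n$ until the first exit from the ball is thus at most $C(d_n+d_{n-1}+e_n^{1-\theta})$, which tends to zero. Taking $n$ along a subsequence converging to $z^\circ$ shows that $z^k\to z^\circ$. The subgradient bound and the closedness of $\partial J$ show that $z^\circ$ is critical.

It remains to treat the case where every limit point satisfies (S). Fix $z^*\in\mathcal L$.

*Step 2: convergence of $x^k$.* Near each limit point of the form $(x^*,y^\circ)$, Lemma 4, (9) and (6) give, for large $k$,
$$\langle p_k,x^*-x^{k+1}\rangle\le-e_{k+1}+C\varepsilon_k.$$
These limit points form a compact set, so finitely many of the corresponding open neighborhoods cover it. There is $r>0$ such that $z^k$ lies in their union whenever $k$ is large and $\|x^k-x^*\|\le r$. Otherwise, some limit point $(x^*,y^\circ)$ would lie outside the union. For these indices $k$, (11) gives
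$$\varphi_{k+1}-\varphi_k+\tau_ke_{k+1}\le\bar\alpha(\varphi_k-\varphi_{k-1})_++C\varepsilon_k. \tag{13}$$

Apply Lemma 1 to $\delta_k=(\varphi_k-\varphi_{k-1})_+\le\varphi_k$. If $n$ is large and $x^n,\dots,x^{N-1}$ are within distance $r$ of $x^*$, then
$$\|x^N-x^*\|^2\le C\varphi_N\le C\Big(\varphi_n+\sum_{k\ge n}\varepsilon_k\Big).$$
The right side tends to zero along a subsequence with $x^n\to x^*$. Once it is below $r^2$, induction gives the bound for all $N\ge n$. Hence $x^k\to x^*$.

*Step 3: summability of $e_k$.* Inequality (13) now holds for all large $k$, and $\sum\delta_k<\infty$ by Lemma 1. Summing (13) yields
$$\sum_ke_k<\infty. \tag{14}$$
Since $e_k$ is nonincreasing, $e_k=o(1/k)$. The announced estimates follow from $|J(z^k)-J^*|\le e_k+Cd_k^2$ and $\rho\sum_{j>k}d_j^2\le e_k$.

*Step 4: convergence of $y^k$.* We use Definition 2 at $z^*$. Let $r'>0$ be small, and let $k$ be large with $\|y^k-y^*\|\le r'$. By (7),
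$$q_k=\nabla G(\bar y^k)+\ell(x^{k+1})+\xi_k,\qquad \xi_k\in\partial g(y^{k+1}).$$
Concavity of $G$ and the descent lemma give
$$\langle\nabla G(\bar y^k),y^*-y^{k+1}\rangle\ge G(y^*)-G(y^{k+1})-C\varepsilon_k.$$
Combining this with (2), and then using Lemma 5 and (6), we get
$$\langle q_k,y^*-y^{k+1}\rangle\ge J(x^{k+1},y^*)-J(z^{k+1})-C\varepsilon_k\ge-e_{k+1}-C\varepsilon_k.$$
Thus (12) bounds the *decrease* of $\omega_k$:
$$(\omega_k-\omega_{k+1})_+\le\bar\beta(\omega_{k-1}-\omega_k)_++C(e_{k+1}+\varepsilon_k). \tag{15}$$

Let $N\to\infty$ along a subsequence with $y^N\to y^*$. By Lemma 2, $2y^N-y^*\in\operatorname{dom}b_{\mathcal Y}$ for large $N$. Convexity and continuity of the kernel give
$$0\le\omega_N\le b_{\mathcal Y}(y^*)-2b_{\mathcal Y}(y^N)+b_{\mathcal Y}(2y^N-y^*)\longrightarrow0.$$

Suppose that $y^k\not\to y^*$, and reduce $r'$ so that $\|y^k-y^*\|>r'$ infinitely often. Let $n-1$ be the last such index before $N$. Then $n\to\infty$ with $N$. Since $d_n\to0$, strong convexity keeps $\omega_n$ bounded away from zero. On the other hand, (15) holds for $n\le k<N$, so Lemma 1 gives
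$$\omega_n\le\omega_N+\frac1{1-\bar\beta}\Big(\bar\beta\,|\omega_{n-1}-\omega_n|+C\sum_{k\ge n}(e_{k+1}+\varepsilon_k)\Big).$$
If $\bar\beta>0$, the kernel is $C^2$ on $\mathcal Y$, so $\omega_{n-1}-\omega_n\to0$. In all cases the right side tends to zero by (14), which is a contradiction.

Hence $z^k\to z^*$, and $z^*$ is critical by Lemma 5. ■

With strong convexity in the first block, (B4) is no longer needed.

**Theorem 2 (Linear convergence)** *Let (P) and (B1)–(B3) hold, let $\nabla b_{\mathcal X}$ be locally Lipschitz, and let $(z^k)$ be bounded. Assume that each limit point is a selection point at which $J(\cdot,y)$ is strongly convex on $U$, uniformly in $y\in V\cap\operatorname{dom}g$. Then there are a critical point $z^*$ and $q\in(0,1)$ such that $\|z^k-z^*\|\le Cq^k$.*

Proof. By (7), the vector $p_k+\nabla F(x^{k+1})-\nabla F(\bar x^k)$ belongs to $\partial_xJ(x^{k+1},y^k)$. Its squared norm is at most $C\varepsilon_k$. For large $k$ with $z^k$ near $z^\circ\in\mathcal L$, strong convexity and then Lemma 4 give
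$$J(x^{k+1},y^k)\le J(x^\circ,y^k)+C\varepsilon_k\le J^*+C\varepsilon_k.$$
Cover $\mathcal L$ by finitely many such neighborhoods. By (6), $e_{k+1}\le C(e_{k-1}-e_{k+1})$ for all large $k$. Thus $e_k$ decays geometrically, and so does $d_{k+1}\le\sqrt{e_k/\rho}$. The limit is critical by Lemma 5. ■

### 4.4 Necessity of Polyhedrality

For a scalar block $y$, the polyhedral function in Definition 2 cannot be replaced by any other Lipschitz convex function on a compact interval.

**Theorem 3** *Let $g:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and Lipschitz on its domain, a compact interval. Suppose that $g$ is not polyhedral. Then there is a convex function $f$ on $\mathbb R^2$, continuous on its domain, a compact rectangle, with the following property. For $F=G=0$ and*
$$H\big((a,s),y\big)=f(a,s)-ay+g(y),$$
*Algorithm 1 with Euclidean kernels, unit stepsizes and no inertia generates a bounded sequence that does not converge.*

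Proof. *Construction.* Let $\psi$ be the convex conjugate of $g$, with one-sided derivatives $\psi'_\pm$. The points near which $\psi$ is not affine form a bounded set, since $g$ is Lipschitz. This set is infinite, since $g$ is not polyhedral. After a reflection and the addition of a linear function to $g$, we may assume that it accumulates at $0$ from the right.

Choose $r_0>l_0>m_0>t_0>r_1>l_1>\cdots\to0$ such that
$$\Delta_j:=\psi'_+(l_j)-\psi'_+(m_j)>0.$$
Note that $\sum\Delta_j<\infty$. Choose $\kappa_j>0$ with $2\kappa_j<t_j-r_{j+1}$ and with $\Delta_j\kappa_j$ strictly decreasing. Then $\eta_j:=\sum_{i\ge j}(-1)^{i-j}\Delta_i\kappa_i$ is positive. Finally, choose $\delta_j\downarrow0$ with
$$\delta_{j+1}\le m_j-t_j,\qquad (2/\eta_j+2)\,\delta_j<r_j-l_j.$$

Put $\nu_j(a)=\psi'_+(\max\{a,l_j\}+\delta_j)+\delta_j$. Let $\nu=\nu_j$ on $[t_j,t_{j-1})$, with $t_{-1}=\infty$. The function $\nu$ is bounded and nondecreasing, and it jumps by at least $\Delta_j$ at $t_j$. Therefore
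$$f(a,s)=\int_0^a\nu+\sum_j\Delta_j\Big[\big(a-t_j+\kappa_j(1+(-1)^js)\big)_+-(a-t_j)_+\Big]$$
is convex and continuous on $[0,r_0]\times[-1,1]$, which we take as its domain. It has two properties.

1. For $a>0$, its left derivative in $a$ exceeds $\psi'_+(a)$. Indeed, each bracket is nondecreasing in $a$, and $\nu(a-)>\psi'_+(a)$.
2. On the strip $t_j<a<r_j$, one has $f(a,s)=f_j(a)+(-1)^j\eta_js$, where $f_j$ is convex on $\mathbb R$ with right derivative $\nu_j$. By convexity, the right derivative of $f$ in $a$ is at most $\nu_j(a)$ for all $0\le a<r_j$.

*Dynamics.* Start from $a^0=r_0$, $s^0=0$ and $y^0=\max\operatorname{dom}g$. The limit of a convergent sequence would be a fixed point. It would satisfy $y^*\in\partial\psi(a^*)$, and $(a^*,s^*)$ would minimize $f(a,s)-ay^*$. By property 1, this forces $a^*=0$. We may thus assume that, for each $j\ge1$, there is a first index $n$ with $a^{n+1}<r_j$.

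One has $y^{k+1}=\operatorname{prox}_g(y^k+a^{k+1})$. The map $y\mapsto\operatorname{prox}_g(y+c)$ is nondecreasing, is $1$-Lipschitz, and fixes $\psi'_-(c)$. This gives the following fact.

(i) If $y^k\ge\psi'_-(c)$ and $a^{k+1}\ge c$, then $y^{k+1}\ge\psi'_-(c)$. If moreover $a^{k+1}=c$, then $y^{k+1}\le y^k$.

When $a^{k+1}<r_j$, optimality in the direction of increasing $a$ gives
$$\nu_j(a^{k+1})\ge y^k+a^k-a^{k+1}. \tag{16}$$

(ii) If (16) holds, $a^k\ge c>l_j+\delta_j$ and $y^k\ge\psi'_-(c)$, then $a^{k+1}\ge c-\delta_j$.

Indeed, otherwise $\nu_j(a^{k+1})\le\psi'_-(c)+\delta_j\le y^k+\delta_j$, which contradicts (16).

By (i), $y^n\ge\psi'_-(r_j)$. By (ii), $a^{n+1}\ge r_j-\delta_j$. Then (i) and (16) show that
$$\psi'_-(a^k)\le y^k\le\nu_j(a^k) \tag{17}$$
holds for $k=n+1$.

Suppose that (17) holds and $l_j+\delta_j<a^k<r_j$. Compute the $x$-step with $f$ replaced by $f_j(a)+(-1)^j\eta_js$ on $\mathbb R\times[-1,1]$. By (17) and the argument for (ii), its first coordinate lies in $[a^k-\delta_j,a^k]$. The computed point is inside the strip, so by convexity it is the true step. Hence
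$$a^k-\delta_j\le a^{k+1}\le a^k,\qquad s^{k+1}=\operatorname{proj}_{[-1,1]}\big(s^k-(-1)^j\eta_j\big).$$
By (i) and (16), inequality (17) holds at $k+1$.

By the choice of $\delta_j$, this regime lasts more than $2/\eta_j$ steps. So $s^k$ reaches $(-1)^{j+1}$ while $a^k\in(l_j,r_j)$. This happens for every $j\ge1$, and $(s^k)$ does not converge. ■

## 5 Inertial Parameter Choice

The following standard estimates give (B2) for the problems of Example 2.

**Proposition 2** *Let (P) and (B1) hold.*

*(a) If $G$ is concave, $\beta_1^k=\beta_2^k=0$ and $(y^k)$ is bounded, then (5) holds with $B_{\mathcal Y}=0$. No smallness of $\sigma_k$ is required.*

*(b) Let $F$ be convex, let $b_{\mathcal X}=\frac12\|\cdot\|^2$, and let each $H(\cdot,y)$ be $\mu$-strongly convex with $\mu\ge0$. Take $\tau_k=\tau$ and $\alpha_1^k=\alpha_2^k=\alpha$. Then (4) holds if*
$$\big(\tau L_F\le1\ \text{ and }\ \alpha^2<1+\tau\mu\big)\qquad\text{or}\qquad\big(\tau L_F<2\ \text{ and }\ \alpha=0\big). \tag{18}$$

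Proof. (a) Concavity of $G$ and the minimality of $y^{k+1}$ give
$$J(x^{k+1},y^k)-J(z^{k+1})\ge\sigma_k^{-1}D_{b_{\mathcal Y}}(y^k,y^{k+1}).$$
Conclude by strong convexity of the kernel.

(b) Add (10) at $x=x^k$ to the strong subgradient inequality from (7), and use
$$2\tau\langle p_k,x^k-x^{k+1}\rangle=\|x^{k+1}-\hat x^k\|^2+\|x^{k+1}-x^k\|^2-\alpha^2\|x^k-x^{k-1}\|^2.$$
This yields
$$\begin{aligned}2\tau\big(J(z^k)-J(x^{k+1},y^k)\big)\ge{}&(1+\tau\mu)\|x^{k+1}-x^k\|^2-\alpha^2\|x^k-x^{k-1}\|^2\\&+(1-\tau L_F)\|x^{k+1}-\hat x^k\|^2.\end{aligned}$$
Both cases follow, with $B_{\mathcal X}=\alpha^2/(2\tau)$. ■

**Remark 2** When $\mu>0$, condition (18) allows the value $\alpha=1$ used in the experiments of [20], with no safeguard. It does not allow this value together with the stepsize $1.999/L_F$ used there. That combination can fail. For $F(x)=L_Fx^2/2$ and $H=\mu x^2/2$, the recursion
$$(1+\tau\mu)x^{k+1}=(1-\tau L_F)(2x^k-x^{k-1})$$
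is unstable when $3\tau L_F>4+\tau\mu$.

## 6 Application to Image Colorization

For Model (1), take the Euclidean kernel in $u$ and the entropy in $w$, with no inertia on $w$. With $\hat u^k=u^k+\alpha(u^k-u^{k-1})$, Algorithm 1 reads
$$u^{k+1}=\operatorname{proj}_{\mathcal R}\frac{\hat u^k-\tau\nabla F(\hat u^k)+\tau\lambda\big(\sum_iw^k_{p,i}c_{p,i}\big)_p}{1+\tau\lambda},\qquad
w^{k+1}_{p,i}=\frac{w^k_{p,i}\,e^{-\sigma\ell_{p,i}(u^{k+1})}}{\sum_jw^k_{p,j}\,e^{-\sigma\ell_{p,j}(u^{k+1})}}. \tag{19}$$

**Corollary 1** *Let $\sigma>0$, and let $\tau>0$ and $\alpha\ge0$ satisfy (18) with $\mu=\lambda$. Let $u^0\in\mathcal R$, and let $w^0\in\Sigma$ have positive entries.*

*(a) The sequence (19) converges linearly to a critical point $(u^*,w^*)$ of (1).*

*(b) One has $w^*_{p,i}>0$ if and only if $c_{p,i}$ is a nearest candidate to $u^*_p$.*

*(c) Assume that $\mathcal R$ is the whole space, that the candidates at each pixel are distinct, that $\alpha>0$ and that $\tau L_F<1$. Then, for almost every $(u^{-1},u^0,w^0)$, the votes $w^*$ are binary and $(u^*,w^*)$ is a strict local minimizer.*

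Proof. (a) Proposition 2 gives (B2), so $J(z^k)\le E_0$. Since $J$ is coercive, the sequence is bounded. Theorem 2 applies by Examples 1 and 2.

(b) By (19),
$$\log\frac{w^k_{p,i}}{w^k_{p,j}}=\log\frac{w^0_{p,i}}{w^0_{p,j}}-\sigma\sum_{n=1}^k(\ell_{p,i}-\ell_{p,j})(u^n).$$
This tends to $-\infty$ if $\ell_{p,i}(u^*)>\ell_{p,j}(u^*)$. If the two costs are equal, it has a finite limit, because $u^n\to u^*$ geometrically.

(c) We follow the saddle avoidance argument of [12]. Consider the map $T:(u^{k-1},u^k,w^k)\mapsto(u^k,u^{k+1},w^{k+1})$. It is smooth on an open neighborhood of $\mathcal X^2\times\Sigma$ in its affine hull. It is a local diffeomorphism there: the matrix $\alpha(I-\tau\nabla^2F)$ is invertible, and the vote update is inverted by changing $\sigma$ into $-\sigma$.

Consider a limit with $w^*$ not binary. Let $\bar c_p$ and $S_p$ be the mean and covariance of the candidates at $p$ under $w_p^*$. The block diagonal matrix $S=\operatorname{diag}(S_p)$ is positive semidefinite and nonzero. The symmetric matrix
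$$M(\zeta)=(1+\tau\lambda)\zeta I-\Big(1+\alpha-\frac\alpha\zeta\Big)\big(I-\tau\nabla^2F(u^*)\big)-\frac{\tau\sigma\lambda^2\zeta}{\zeta-1}S$$
has a negative eigenvalue for $\zeta>1$ close to $1$, and is positive definite for large $\zeta$. Hence $M(\zeta)v=0$ for some $\zeta>1$ and $v\ne0$. Set
$$h_{p,i}=\frac{\sigma\lambda\zeta}{\zeta-1}\,w^*_{p,i}\,\langle c_{p,i}-\bar c_p,v_p\rangle.$$
Differentiating (19) shows that $(v/\zeta,v,h)$ is an eigenvector of $DT(u^*,u^*,w^*)$ with eigenvalue $\zeta$.

By the center-stable manifold theorem [19, Theorem III.7], such a fixed point has a neighborhood in which the points whose forward orbits never leave lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such fixed points. Preimages of null sets under $T$ are null. Thus $w^*$ is binary for almost every initialization.

In that case, (b) shows that each $u_p^*$ has a unique nearest candidate. For $u$ near $u^*$, it follows that $J(u,w)\ge J(u,w^*)\ge J(u^*,w^*)$. The first inequality is strict unless $w=w^*$, and the second is strict unless $u=u^*$. ■

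## 7 Conclusion

The convergence theorem for the inertial alternating Bregman scheme remains valid when the KŁ property, the smoothness of the coupling and the Lipschitz continuity of the kernel gradients are waived at selection points. In particular, the entropic colorization algorithm converges linearly under (18), including with full inertia. Two questions remain open: whether Theorem 3 extends to second blocks of higher dimension, and whether Corollary 1(c) holds with the range constraint and with $u^{-1}=u^0$.
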